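# Graph Distances, Excluded Minors, and Controllability of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the rank of the controllability matrix of a connected, diffusively coupled leader-follower network with unknown positive weights. The distance-based bound of Yazıcıoğlu, Abbas, and Egerstedt certifies one controllable dimension per step of a distance sequence. We prove that, if the graph has no $K_{3,\tau+1}$ minor, each distance layer around a node certifies $\lceil\kappa/\tau\rceil$ dimensions, where $\kappa$ is the number of disjoint paths reaching the layer from the leaders on or beyond it. The leaders may be placed anywhere. For planar graphs one can take $\tau=2$, and this constant is optimal. The resulting bound is never smaller than the distance-based bound, the zero forcing bound, or their known combination. On some planar networks with $n$ nodes it exceeds all three by a factor of order $\sqrt n$. A special case of the bound is computable in polynomial time. For every leader set in a square grid, this special case determines the worst-case rank over positive, possibly nonsymmetric, weights up to an absolute constant.

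## I. Introduction

Robot teams, sensor arrays, and power networks are often modeled as agents that move toward weighted averages of their neighbors, with external inputs applied at a few leaders. The interaction graph of such a system is usually known much better than its coupling weights. It is therefore useful to know how many dimensions are controllable for *every* choice of positive weights.

Graph distances and zero forcing are the main tools for this question. Zhang, Cao, and Camlibel [1] bounded the rank of the controllability matrix in terms of the largest distance from a leader. Yazıcıoğlu, Abbas, and Egerstedt [2] improved this bound using pseudo-monotonically increasing (PMI) sequences of distance vectors, whose computation was studied in [3]. Zero forcing gives a different bound [4]. The two were merged in [5] into a combined bound, which is, to our knowledge, the strongest published bound of this kind; see also the survey [6].

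Our main result (Theorem 3.5) strengthens the theorem of [2] and the combined bound of [5]. For a planar network, it implies that
$$\operatorname{rank}(\Gamma)\ \ge\ 1+\sum_{k\ge1}\left\lceil\frac{\kappa_k(v)}{2}\right\rceil$$
for every node $v$ and all positive weights. Here $\Gamma$ is the controllability matrix, and $\kappa_k(v)$ is the largest number of disjoint paths from the leaders at distance at least $k$ from $v$ to the nodes at distance exactly $k$. In an arbitrary connected graph, the divisor 2 is replaced by any $\tau\ge1$ for which $K_{3,\tau+1}$ is not a minor. An improvement is possible only when $\tau$ is smaller than the number of leaders, counting those added by zero forcing.

Disjoint paths are known to determine the generic rank of a transfer matrix [7]. They guarantee the rank for all weights when the path system is unique [8]. They also do so for a positively weighted network drawn in a disk with the two terminal sets on disjoint boundary arcs [9], [10]. Neither condition is assumed here. The signals of different leaders can then cancel, and the task is to limit how many of them do.

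For this purpose we combine the maximum principle, sign changes at the zeros of a harmonic function, and an excluded minor. This combination is classical [11], [12], and it has been applied to eigenvalue multiplicities [13] and to unique continuation on planar graphs [14]. The selection of vectors with few nodal domains from an eigenspace was studied in [15]. The new ingredient here is a dimension bound for the entire space of cancelling signals (Lemmas 3.1–3.3).

Section II fixes the notation. Section III proves the bound, examines its tightness, and compares it with the earlier ones. Sections IV and V treat computation and leader selection, and Section VI concludes the note.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G=(V,E)$ be a connected simple undirected graph with $n$ nodes, and let $\mathcal N_i$ be the neighborhood of node $i$. A set $Y\subseteq V$ is *connected* if it is nonempty and induces a connected subgraph. We write $\partial Y$ for the set of nodes outside $Y$ that have a neighbor in $Y$, and we put $\overline Y=Y\cup\partial Y$. We also put $dist(i,Y)=\min_{j\in Y}dist(i,j)$, with $dist(i,\emptyset)=\infty$. A path may consist of a single node, and *disjoint* paths share no nodes.

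If three pairwise disjoint connected sets have $t$ common neighbors outside their union, then contracting the three sets shows that $K_{3,t}$ is a minor of $\mathcal G$. Throughout the note,
$$\tau\ge1\ \text{ is an integer such that }\mathcal G\text{ has no }K_{3,\tau+1}\text{ minor.}\tag{1}$$
Every graph admits such a $\tau$. One can take $\tau=1$ for outerplanar graphs and $\tau=2$ for planar graphs. By Euler's formula, $\tau=2g+2$ is valid for graphs of Euler genus $g$.

Vectors in $\mathbb R^n$ are viewed as functions on $V$, and $b_i$ is the unit vector of node $i$. A *nodal domain* of $f\in\mathbb R^n$ is the node set of a component of the subgraph induced by $\{f>0\}$ or by $\{f<0\}$. The *support* of a subspace $K\subseteq\mathbb R^n$ is the set of nodes at which some $f\in K$ is nonzero.

### B. Leader-Follower Networks

Each ordered pair of adjacent nodes has a weight $w(i,j)>0$. We do not require $w(i,j)=w(j,i)$, so the symmetric weights of [2] are a special case. The Laplacian $L$ is given by
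$$(Lf)(i)=\sum_{j\in\mathcal N_i}w(i,j)\,\bigl(f(i)-f(j)\bigr).$$
Let $\mathcal L\subseteq V$ be a set of $m\ge1$ leaders, and let $B$ have the columns $b_l$, $l\in\mathcal L$. The dynamics and the controllability matrix are
$$\dot x=-Lx+Bu,\qquad \Gamma=\begin{bmatrix}B&(-L)B&\cdots&(-L)^{n-1}B\end{bmatrix}.$$
The range $\mathcal W$ of $\Gamma$ is the smallest $L$-invariant subspace containing $b_l$ for all $l\in\mathcal L$.

The nodes $v_1,\dots,v_J$ give a *PMI sequence* if, for each $i$, some leader $l$ satisfies $dist(v_i,l)<dist(v_j,l)$ for all $j>i$. Let $\delta_{\mathcal L}$ be the largest length of such a sequence. The main theorem of [2] states that $\operatorname{rank}(\Gamma)\ge\delta_{\mathcal L}$.

The *derived set* $\mathcal L^*$ is obtained from $\mathcal L$ by zero forcing: as long as some member $i$ has exactly one neighbor $j$ outside the set, $j$ is added. In that situation $b_j$ is a linear combination of $Lb_i$ and the unit vectors of the current members. Hence $\mathcal L$ and $\mathcal L^*$ have the same $\mathcal W$ [4]. The combined bound of [5] is
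$$\operatorname{rank}(\Gamma)\ \ge\ \delta_{\mathcal L^*}\ \ge\ \max\{\delta_{\mathcal L},\,|\mathcal L^*|\}.\tag{2}$$

## III. Distance Layers, Excluded Minors, and Controllability

We enlarge a set of nodes step by step and track the rank of the corresponding rows of $\Gamma$. Two definitions describe what each step contributes.

**Definition 3.1** *(Linkage Number)*: For a connected set $Y$, the linkage number $\kappa(Y)$ is the largest number of disjoint paths from $\mathcal L\setminus Y$ to $\partial Y$. For $v\in V$ and $k\ge1$, we write $\kappa_k(v)$ for the linkage number of the ball $\{i: dist(i,v)\le k-1\}$.

**Definition 3.2** *(Growth Sequence)*: A growth sequence is a chain $\emptyset=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_J\subseteq V$. The *gain* of step $i$ is the larger of the applicable values below, or zero if neither applies:

- (a) $1$, if $dist(l,Y_i)<dist(l,Y_{i-1})$ for some leader $l$;
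- (b) $\lceil\kappa(Y_{i-1})/\tau\rceil$, if $Y_{i-1}$ is connected and $\overline{Y_{i-1}}\subseteq Y_i$.

Let $\beta_{\mathcal L}$ be the largest total gain of a growth sequence. We also define
$$\sigma_{\mathcal L}=1+\max_{v\in V}\sum_{k\ge1}\left\lceil\frac{\kappa_k(v)}{\tau}\right\rceil .\tag{3}$$

*Example –* The $N\times N$ grid, $N\ge2$, has the nodes $(x,y)$ with $0\le x,y<N$. Add a hub adjacent to all the nodes $(x,0)$. For each $x$, add a leader $l_x$ that is adjacent to the hub and is joined to $(x,0)$ by a new path of length three. This network is planar and has $n=N^2+3N+1$ nodes.

Take $v=(0,N-1)$ and $1\le k\le N-1$. The nodes $(x,N-1-k+x)$, $0\le x\le k$, are at distance $k$ from $v$. Each of them is reached from $l_x$ along its own path and then along column $x$. Thus $\kappa_k(v)\ge k+1$, and $\tau=2$ gives $\sigma_{\mathcal L}\ge N^2/4$.

To show that $\beta_{\mathcal L}$ bounds the rank, we first decompose a space of functions into pieces on which all its members are proportional. Call $S\subseteq V$ a *peak set* of a subspace $K$ if, for every $f\in K$ and every nodal domain $D$ of $f$, the maximum of $|f|$ over $D$ is attained in $S\cap D$.

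**Lemma 3.1.** *Let $K\subseteq\mathbb R^n$ be a subspace with support $P$ and a peak set $S$. Then there exist a subspace $K'\subseteq K$ with support $P$, a partition of $P$ into connected sets $D_1,\dots,D_p$, and vectors $\varphi_i$ that are positive on $D_i$ and zero elsewhere, such that*
$$K'\subseteq\operatorname{span}\{\varphi_1,\dots,\varphi_p\},\qquad p-\dim K'\le|S|-\dim K.\tag{4}$$

*Proof.* We use induction on $\dim K$. If $K=\{0\}$, take $p=0$. Otherwise, we may replace $S$ by $S\cap P$.

For $v\in P$, let $e_v$ be the nonzero functional $f\mapsto f(v)$ on $K$. Define the *cell* of $s\in S$ as the component containing $s$ of the subgraph induced by
$$\{v\in P: e_v\text{ is a positive multiple of }e_s\}.$$

*Case 1: the cell of some $s\in S$ has a neighbor $u\in P$ such that $e_s$ and $e_u$ are linearly independent.* The functionals $e_s-\varepsilon e_u$, $0<\varepsilon<1$, are pairwise nonproportional. We can therefore fix $\varepsilon$ so that $e_s-\varepsilon e_u$ is not proportional to any $e_v$, $v\in P$. Then
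$$K_1=\{f\in K: f(s)=\varepsilon f(u)\}$$
has dimension $\dim K-1$ and still has support $P$.

Let $f\in K_1$, and suppose that $s$ lies in a nodal domain $D$ of $f$. The function $f$ has the sign of $f(s)$ on the whole cell and at $u$, so $u\in D$. Since $|f(u)|>|f(s)|$, the maximum over $D$ is not attained at $s$. Thus $S\setminus\{s\}$ is a peak set of $K_1$. The induction hypothesis gives (4), because the size of the peak set and the dimension have both decreased by one.

*Case 2: there is no such pair.* Then, for each $s\in S$, every node $u\in P$ outside the cell of $s$ and adjacent to it has $e_u$ equal to a negative multiple of $e_s$. Choose $f\in K$ with no zero in $P$. This is possible because $K$ is not a finite union of proper subspaces.

The cell of each $s\in S$ is a nodal domain of $f$, and every nodal domain of $f$ meets $S$. Hence the distinct cells $D_1,\dots,D_p$ partition $P$, and $p\le|S|$. On each cell, every member of $K$ is a multiple of $f$. So (4) holds with $K'=K$ and with $\varphi_i$ equal to $|f|$ on $D_i$. ∎

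The next lemma will supply the minor. For a vertex $a$ of an auxiliary graph $H$, let $\mathcal N_H(a)$ denote its neighborhood.

**Lemma 3.2.** *Let $H$ be a bipartite graph with sides $Z\neq\emptyset$ and $\mathcal D$, in which every $z\in Z$ has at least two neighbors. Then there exist $D\in\mathcal D$ with $\mathcal N_H(D)\ne\emptyset$ and a connected set $X$ in $H$, disjoint from $\{D\}\cup\mathcal N_H(D)$, such that every member of $\mathcal N_H(D)$ has a neighbor in $X$.*

*Proof.* We use induction on $|\mathcal D|$. By passing to a component that meets $Z$, we may assume that $H$ is connected. Note that $|\mathcal D|\ge2$.

Call a set *closed* if it is connected, meets $\mathcal D$, and contains all the neighbors of each of its members from $Z$. A single member of $\mathcal D$ forms a closed set. Let $X_0$ be maximal among the closed sets that do not contain all of $\mathcal D$, and put $\mathcal D'=\mathcal D\setminus X_0$.

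Let $Z_1$ consist of the members of $Z$ with neighbors in both $X_0$ and $\mathcal D'$. Let $Z_2$ consist of those whose neighbors all lie in $\mathcal D'$. Since $X_0$ is closed, it is disjoint from $Z_1$. For $z\in Z_1$, the set $X_0\cup\{z\}\cup\mathcal N_H(z)$ is closed and larger than $X_0$, so $z$ is adjacent to all of $\mathcal D'$. Consequently,
$$\mathcal N_H(D)=Z_1\cup\bigl(\mathcal N_H(D)\cap Z_2\bigr)\quad\text{for all }D\in\mathcal D'.$$

If $Z_2=\emptyset$, take any $D\in\mathcal D'$ and $X=X_0$. Here $\mathcal N_H(D)\ne\emptyset$ because $H$ is connected.

Otherwise, apply the induction hypothesis to the subgraph induced by $Z_2\cup\mathcal D'$, obtaining $D$ and $X$. The set $X$ avoids $Z_1$. It contains a member of $\mathcal D'$, and this member is adjacent to all of $Z_1$. Hence the same pair works in $H$. ∎

We can now bound the dimension of a space of signals that cancel around a connected set.

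**Lemma 3.3.** *Assume (1). Let $Y$ be connected, and let $T\subseteq V\setminus Y$ be joined to $\partial Y$ by $|T|$ disjoint paths. Let $K$ be a subspace such that, for every $f\in K$, $f$ vanishes on $\overline Y$ and $(I+L)f$ vanishes outside $T$. Then*
$$\dim K\le\Bigl(1-\frac1\tau\Bigr)|T|.$$

*Proof.* Assume $K\neq\{0\}$. Let $P$ be the support of $K$, and put $S=T\cap P$.

*Step 1: $S$ is a peak set.* Let $i$ maximize $|f|$ over a nodal domain of some $f\in K$. Replacing $f$ by $-f$ if needed, assume $f(i)>0$. Every neighbor $j$ of $i$ lies in the same domain or has $f(j)\le0$, so $f(j)\le f(i)$. Hence $((I+L)f)(i)\ge f(i)>0$, and $i\in S$.

Let $K'$, $D_1,\dots,D_p$, and $\varphi_1,\dots,\varphi_p$ be given by Lemma 3.1.

*Step 2: the nodes where the paths leave $P$.* Stop each of the given paths at its first node in $\partial Y$, so that all the paths avoid $Y$. The path from $s\in S$ starts in $P$ and ends outside $P$. Let $z_s$ be the node that follows its last node in $P$, and put $Z=\{z_s:s\in S\}$. Since the paths are disjoint, $|Z|=|S|$ and $Z\cap T=\emptyset$.

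Let $C$ consist of $Y$ and, for each $s\in S$, the nodes that come after $z_s$ on the path from $s$. Then $C$ is connected and disjoint from $P\cup Z$, and every node of $Z$ has a neighbor in $C$.

*Step 3: a matrix of small rank.* Define the $|Z|\times p$ matrix $\Psi$ by
$$\Psi_{z,i}=\sum_{j\in\mathcal N_z}w(z,j)\varphi_i(j).$$
This entry is nonzero exactly when $z$ has a neighbor in $D_i$. Let $f=\sum_i a_i\varphi_i\in K'$ and $z\in Z$. Since $f(z)=0$ and $z\notin T$,
$$0=((I+L)f)(z)=-(\Psi a)_z .$$
The coefficient vectors of $K'$ therefore lie in the kernel of $\Psi$, and (4) gives
$$\operatorname{rank}(\Psi)\le p-\dim K'\le|S|-\dim K.\tag{5}$$

Each $z\in Z$ has a neighbor in $P$, so each row of $\Psi$ is nonzero. If some row had its only nonzero entry in column $i$, then every $f\in K'$ would have $a_i=0$. This is impossible, as $K'$ has support $P$. Thus every row has at least two nonzero entries.

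*Step 4: the excluded minor forces a large rank.* Let $\emptyset\ne Z'\subseteq Z$. Apply Lemma 3.2 to the bipartite graph that joins $z\in Z'$ to $D_i$ whenever $\Psi_{z,i}\ne0$. We obtain some $D_i$, its nonempty neighborhood $Z''\subseteq Z'$, and a set $X$.

The nodes of $Z'$ in $X$, together with the nodes of the sets $D_j$ in $X$, form a connected set $\widehat X$ in $\mathcal G$. The connected sets $C$, $D_i$, and $\widehat X$ are pairwise disjoint and avoid $Z''$. Every node of $Z''$ has a neighbor in each of them. By (1), $|Z''|\le\tau$.

Column $i$ is nonzero on the rows $Z'$ and zero on the rows $Z'\setminus Z''$. So, from any nonempty set of rows, we can delete at most $\tau$ rows and lower the rank by at least one. Repeating this until no row remains gives
$$\operatorname{rank}(\Psi)\ge|Z|/\tau=|S|/\tau .$$
Together with (5), this yields $\dim K\le(1-1/\tau)|S|\le(1-1/\tau)|T|$. ∎

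For $Y\subseteq V$, let $r(Y)$ be the rank of the rows of $\Gamma$ indexed by $Y$. Part (a) of the next lemma is the argument of [2], restated in terms of rows.

**Lemma 3.4.** *Assume (1). For all positive weights, the following hold.*

*(a) If $Y\subseteq Y'$ and $dist(l,Y')<dist(l,Y)$ for some leader $l$, then $r(Y')\ge r(Y)+1$.*

*(b) If $Y$ is connected, then $r(\overline Y)\ge r(Y)+\lceil\kappa(Y)/\tau\rceil$.*

*Proof.* Let $\mathcal W_Y$ be the space of vectors in $\mathcal W$ that vanish on $Y$. Then $r(Y)=\dim\mathcal W-\dim\mathcal W_Y$.

(a) Put $d=dist(l,Y')$ and $y=(-L)^db_l\in\mathcal W$. If $dist(i,l)>d$, then $y(i)=0$. If $dist(i,l)=d$, then $y(i)$ is the sum of the weight products of the shortest paths from $i$ to $l$, which is positive. Hence $y\in\mathcal W_Y\setminus\mathcal W_{Y'}$.

(b) Let $T\subseteq\mathcal L\setminus Y$ be the set of starting nodes of $\kappa(Y)$ disjoint paths to $\partial Y$. Put $U=\operatorname{span}\{b_l:l\in T\}$, which is a subspace of $\mathcal W_Y$.

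If $f\in\mathcal W$ vanishes on $\overline Y$, then $(I+L)f$ belongs to $\mathcal W$ and vanishes on $Y$. So $I+L$ induces a linear map
$$\mathcal W_{\overline Y}\longrightarrow\mathcal W_Y/U .$$
Its kernel $K$ satisfies the hypotheses of Lemma 3.3. Therefore
$$\Bigl(1-\frac1\tau\Bigr)|T|\ \ge\ \dim K\ \ge\ \dim\mathcal W_{\overline Y}-\dim\mathcal W_Y+|T|\ =\ |T|-\bigl(r(\overline Y)-r(Y)\bigr).$$
The claim follows because $|T|=\kappa(Y)$ and ranks are integers. ∎

**Theorem 3.5.** *Let $\mathcal G$ be a connected graph with no $K_{3,\tau+1}$ minor, where $\tau\ge1$, and let $\mathcal L$ be any nonempty set of leaders. Then, for all positive weights,*
$$\operatorname{rank}(\Gamma)\ \ge\ \beta_{\mathcal L^*}\ \ge\ \max\{\beta_{\mathcal L},\ \delta_{\mathcal L^*},\ \sigma_{\mathcal L^*}\}.\tag{6}$$
*In particular, every node $v$ satisfies*
$$\operatorname{rank}(\Gamma)\ \ge\ 1+\sum_{k\ge1}\left\lceil\frac{\kappa_k(v)}{\tau}\right\rceil .\tag{7}$$

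*Proof.* By Lemma 3.4 and the monotonicity of $r$, the gain of step $i$ of a growth sequence is at most $r(Y_i)-r(Y_{i-1})$. Summing over $i$ gives $\operatorname{rank}(\Gamma)\ge\beta_{\mathcal L}$.

If $v_1,\dots,v_J$ give a PMI sequence, add these nodes one at a time in reverse order. Rule (a) applies at every step, so $\beta_{\mathcal L}\ge\delta_{\mathcal L}$.

Next, let $Y_{k+1}$ be the ball of radius $k$ around $v$, for $k\ge0$. The first step gains 1, and the step to radius $k\ge1$ gains at least $\lceil\kappa_k(v)/\tau\rceil$. This proves $\beta_{\mathcal L}\ge\sigma_{\mathcal L}$ and (7).

These inequalities also hold for the leader set $\mathcal L^*$, which has the same controllable subspace. Finally, adding leaders does not decrease any gain, so $\beta_{\mathcal L^*}\ge\beta_{\mathcal L}$. ∎

Thus (6) implies the theorem of [2] and the combined bound (2) on every connected graph. If $\tau\ge m$, rule (b) gains at most 1, and only when rule (a) also applies. Some loss of this kind is unavoidable. The next result shows that the factor $1/\tau$ is optimal for planar graphs and is within a factor of two of optimal for larger $\tau$.

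**Proposition 3.6.** *Let $\tau\ge2$, $j=\lfloor\tau/2\rfloor+1$, and $c>1/j$. There are networks with no $K_{3,\tau+1}$ minor, unit weights, and arbitrarily many leaders in which some node $v$ satisfies*
$$\operatorname{rank}(\Gamma)<c\sum_{k\ge1}\kappa_k(v).$$
*For $\tau=2$, these networks are planar.*

*Proof.* Attach $t$ branches to a node $v$. Each branch consists of $j$ leaders and $j$ disjoint paths of $h$ followers each. The first node of each path is adjacent to all the leaders of its branch, and the last node is adjacent to $v$.

Every block of this graph is a subdivision of $K_{j+1,j}$, so the graph is planar when $j=2$. The graph $K_{3,2j-1}$ is 2-connected and has minimum degree three. If it were a minor, it would therefore be a minor of $K_{j+1,j}$, which has fewer nodes. Since $2j-1\le\tau+1$, condition (1) holds.

Consider the vectors that take equal values at any two followers in the same branch and at the same distance from $v$. Under unit weights, they form an $L$-invariant subspace that contains all $b_l$, $l\in\mathcal L$. Hence $\operatorname{rank}(\Gamma)\le1+t(h+j)$. On the other hand, $\kappa_k(v)=tj$ for $1\le k\le h+1$. The claim follows by taking $h$ large. ∎

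We now compare the new bound with (2). In the next two propositions, $\tau=2$.

**Proposition 3.7.**

*1) In the planar network of the Example, $\delta_{\mathcal L^*}\le4N+1$ and $\sigma_{\mathcal L}\ge N^2/4$. The ratio of the two bounds is thus of order at least $\sqrt n$.*

*2) In the $N\times N$ grid with $N=q^2$, $q\ge2$, let the leaders be the nodes $(qa,2b)$ with $0\le a,b<q$. Then $\delta_{\mathcal L^*}\le20\,n^{3/4}$ and $\beta_{\mathcal L}\ge n/2-n^{3/4}$.*

*Proof.* In both networks, every leader is adjacent to at least two followers, so $\mathcal L^*=\mathcal L$.

1) The grid node $(x,y)$ is at distance $y+2$ from every leader. A PMI sequence therefore contains at most one node from each of the $N$ rows. There are $3N+1$ other nodes. The bound on $\sigma_{\mathcal L}$ was obtained in the Example.

2) From the leader $(qa,2b)$, move $q-1-b$ steps in the positive $x$ direction, and then continue in the positive $y$ direction. These $N$ paths are disjoint. Let $Y_i=\{(x,y):y\ge N-i\}$. Then $\kappa(Y_i)=N$ for $1\le i\le N-2q+1$, so
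$$\beta_{\mathcal L}\ge(N-2q+1)N/2\ge n/2-n^{3/4}.$$

Now take a PMI sequence, and fix for each term a leader that witnesses the PMI condition. For a term $(x,y)$ with witness $(x_l,y_l)$, choose signs $\xi,\eta\in\{\pm1\}$ such that
$$\xi(x-x_l)\ge0,\qquad\eta(y-y_l)\ge0.\tag{8}$$
Classify the terms by the triple $(\xi,\eta,\xi x+\eta y)$. There are at most $4(2N-1)$ classes, and each class lies on a diagonal line.

Fix a class. All the nodes of its line that satisfy (8) for a given leader are equally far from that leader. Hence a later term of the class violates (8) for the witness of any earlier term. As $l$ ranges over the leaders, (8) involves only $2q$ distinct inequalities. Each of them changes its truth value at most once along the line, so at most $2q+1$ patterns of truth values occur. Different terms of the class have different patterns. Therefore
$$\delta_{\mathcal L}\le4(2N-1)(2q+1)\le20qN=20\,n^{3/4}.\qquad∎$$

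On square grids, no bound that is valid for all the weights of Section II can exceed ours by more than a constant factor, wherever the leaders are placed.

**Proposition 3.8.** *Let $\mathcal L$ be any nonempty leader set in the $N\times N$ grid, $N\ge2$. Let $\gamma_{\mathcal L}$ be the minimum of $\operatorname{rank}(\Gamma)$ over all positive, not necessarily symmetric, weights. Then*
$$\sigma_{\mathcal L}\le\gamma_{\mathcal L}\le32\,\sigma_{\mathcal L}.$$

*Proof.* The first inequality is (7). For the second, give the path $0,\dots,N-1$ the rates of the classical Ehrenfest urn, $w(x,x+1)=N-1-x$ and $w(x,x-1)=x$. Its Laplacian $L_1$ maps $x^k$ to $2kx^k$ plus terms of lower degree. So $L_1$ has the distinct eigenvalues $0,2,\dots,2(N-1)$.

Use these weights on every row and column of the grid. Then $L=L_1\otimes I+I\otimes L_1$ is diagonalizable with $2N-1$ distinct eigenvalues. Hence, for each node $i$, the vectors $L^kb_i$, $k\ge0$, span at most $2N-1$ dimensions.

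Let $\mathcal L^+$ be the set of leaders with $x+y\ge N-1$, and put $k_0=\lfloor N/2\rfloor$. Let $\kappa$ be the largest number of disjoint paths from $\mathcal L^+$ to the diagonal $\Lambda=\{x+y=k_0\}$. These paths cross every diagonal $x+y=k$ with $k_0\le k\le N-1$. Taking $v=(0,0)$ in (3) gives
$$\sigma_{\mathcal L}\ge(N-k_0)\kappa/2\ge N\kappa/4.$$

By Menger's theorem, some set $Q$ of $\kappa$ nodes meets all the paths from $\mathcal L^+$ to $\Lambda$. Let $X$ be the set of nodes reachable from $\mathcal L^+\setminus Q$ in $\mathcal G-Q$. We claim that $|X|\le2\kappa N$.

If $\kappa>k_0$, the claim follows from $|X|\le N^2$. Otherwise, one of the columns $x=0,\dots,k_0$ avoids $Q$. This column meets $\Lambda$ and every row, so a row that avoids $Q$ also avoids $X$. Thus $|X|\le\kappa N$, and the claim holds.

The vectors $b_i$ with $i\in X$ and $L^kb_i$ with $i\in Q$, $k\ge0$, span an $L$-invariant subspace, because $\partial X\subseteq Q$. This subspace contains $b_l$ for all $l\in\mathcal L^+$. Its dimension is at most $4\kappa N\le16\sigma_{\mathcal L}$.

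The same argument from the opposite corner, with the same weights, covers the leaders with $x+y\le N-1$. The sum of the two subspaces contains $\mathcal W$. ∎

**Remark 3.1** *(Directed Networks)*: The inequality $\operatorname{rank}(\Gamma)\ge\beta_{\mathcal L}$ persists when some couplings act in one direction only. In that case, let $\partial Y$ be the set of nodes outside $Y$ that directly influence a node of $Y$. Take paths and distances from the leaders in the direction of influence. Connected sets, nodal domains, and minors refer to the underlying undirected graph. The proofs of Lemmas 3.1–3.4 then apply with one change: $\Psi_{z,i}\ne0$ exactly when a node of $D_i$ directly influences $z$.

## IV. An Algorithm for Computing the Lower Bound

We do not know an efficient way to maximize the gain over all growth sequences. However, every individual sequence gives a valid bound, and $\sigma_{\mathcal L}$ can be computed exactly by maximum flows.

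**Algorithm 1** (input: $\mathcal G$, $\mathcal L$, and an integer $\tau$ satisfying (1))

1. For each $v\in V$, compute the distances from $v$ by breadth-first search.
2. For each $v$ and each $k$ with $1\le k\le\max_i dist(i,v)$, find the largest number $\kappa_k(v)$ of disjoint paths from $\{l\in\mathcal L:dist(l,v)\ge k\}$ to $\{i:dist(i,v)=k\}$.
3. Return $1+\max_v\sum_k\lceil\kappa_k(v)/\tau\rceil$.

**Proposition 4.1.** *For a connected graph of diameter $d\ge1$, Algorithm 1 returns $\sigma_{\mathcal L}$ in $O(mnd|E|)$ time.*

*Proof.* The output is (3). Step 2 consists of at most $nd$ maximum flow problems with unit node capacities. Each has value at most $m$, so it is solved by at most $m+1$ searches for an augmenting path. Each search takes $O(|E|)$ time. The other steps cost less. ∎

This running time is polynomial in the number of leaders, whereas the exact algorithm for $\delta_{\mathcal L}$ in [3] takes $O(m(n\log n+n^m))$ time.

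## V. Leader Selection for Guaranteed Controllability

Suppose that $m\le n$ leaders are to be placed without knowledge of the weights. For a leader set $\mathcal L$, put $F_v(\mathcal L)=\sum_{k\ge1}\kappa_k(v)$. By (7), this set guarantees a rank of at least $1+\max_vF_v(\mathcal L)/\tau$. This leads to the problem
$$\underset{v\in V,\ \mathcal L\subseteq V}{\text{maximize}}\quad F_v(\mathcal L)\qquad\text{subject to}\quad|\mathcal L|\le m,\tag{9}$$
which does not depend on $\tau$.

**Proposition 5.1.** *For each $v$, start from the empty set and add, $m$ times, a new node that increases $F_v$ the most. The best of the $n$ resulting pairs $(v,\mathcal L)$ attains at least $1-1/e$ times the optimum of (9).*

*Proof.* The node sets that can be joined to a fixed target set by disjoint paths are the independent sets of a matroid, called a strict gammoid [16]. Taking the nodes at distance $k$ from $v$ as the targets, $\kappa_k(v)$ is the matroid rank of $\mathcal L\cap\{i:dist(i,v)\ge k\}$. Hence $F_v$ is monotone and submodular, with $F_v(\emptyset)=0$.

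For such a function, greedy selection under a cardinality constraint attains at least $1-1/e$ times the optimum [17]. Applying this to the node $v$ of an optimal pair proves the claim. ∎

## VI. Conclusion

In a positively weighted network with no $K_{3,\tau+1}$ minor, a distance layer reached by $\kappa$ disjoint paths from the leaders on or beyond it contributes at least $\lceil\kappa/\tau\rceil$ controllable dimensions. Together with the distance rule and zero forcing, this gives a bound that contains those of [2] and [5]. For planar graphs, the constant is optimal and the improvement can be a factor of order $\sqrt n$. On square grids, the bound matches the worst case over possibly nonsymmetric weights up to a constant factor for every leader set. We leave open whether this also holds for the worst case over symmetric weights, and whether $\beta_{\mathcal L}$ can be computed efficiently on planar graphs.

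## References

[1] S. Zhang, M. Cao, and M. K. Camlibel, "Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents," *IEEE Trans. Autom. Control*, vol. 59, no. 3, pp. 745–750, 2014.

[2] A. Y. Yazıcıoğlu, W. Abbas, and M. Egerstedt, "Graph distances and controllability of networks," *IEEE Trans. Autom. Control*, vol. 61, no. 12, pp. 4125–4130, 2016.

[3] M. Shabbir, W. Abbas, A. Y. Yazıcıoğlu, and X. Koutsoukos, "Computation of the distance-based bound on strong structural controllability in networks," *IEEE Trans. Autom. Control*, vol. 68, no. 3, pp. 1768–1775, 2023.

[4] N. Monshizadeh, M. K. Camlibel, and H. L. Trentelman, "Strong targeted controllability of dynamical networks," in *Proc. IEEE Conf. Decision and Control*, 2015, pp. 4782–4787.

[5] Y. Yazıcıoğlu, M. Shabbir, W. Abbas, and X. Koutsoukos, "Strong structural controllability of networks: Comparison of bounds using distances and zero forcing," *Automatica*, vol. 146, 110562, 2022. See also arXiv:2008.07495.

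[6] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[7] J. W. van der Woude, "A graph-theoretic characterization for the rank of the transfer matrix of a structured system," *Math. Control Signals Systems*, vol. 4, 1991.

[8] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Necessary and sufficient topological conditions for identifiability of dynamical networks," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[9] E. B. Curtis, D. Ingerman, and J. A. Morrow, "Circular planar graphs and resistor networks," *Linear Algebra Appl.*, vol. 283, 1998.

[10] S. Fomin, "Loop-erased walks and total positivity," *Trans. Amer. Math. Soc.*, vol. 353, 2001.

[11] W. T. Tutte, "How to draw a graph," *Proc. London Math. Soc.*, vol. 13, 1963.

[12] H. van der Holst, "A short proof of the planarity characterization of Colin de Verdière," *J. Combin. Theory Ser. B*, vol. 65, 1995.

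[13] Y. Lin, G. Lippner, D. Mangoubi, and S.-T. Yau, "Nodal geometry of graphs on surfaces," arXiv:1307.3226.

[14] A. Bou-Rabee, W. Cooperman, and S. Ganguly, "Unique continuation on planar graphs," arXiv:2309.13728.

[15] J. C. Urschel, "Nodal decompositions of graphs," *Linear Algebra Appl.*, vol. 539, 2018.

[16] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[17] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Programming*, vol. 14, pp. 265–294, 1978.
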